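# A SHORT PROOF THAT THE LINEAR MAX-MIN PROBLEM IS STRONGLY NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Hansen, Jaumard, and Savard that the linear max-min problem, and hence linear bilevel programming, is strongly NP-hard. The stability number of a graph is written as the value of a max-min problem on the unit cube, with one inequality per vertex and all coefficients equal to 0, 1, or −1. The positive components of the follower's reply form a stable set for every decision of the leader, fractional or not. No integrality constraint has to be enforced, and no rounding, convexity, or duality argument is needed.

**Key words.** bilevel programming, linear max-min problem, strong NP-hardness, stable set

**AMS(MOS) subject classifications.** 90C60, 90C47, 68Q17

## 1. Introduction.

When two decision makers act in turn, the first (the *leader*) must allow for the reply of the second (the *follower*). If the objectives and constraints of both are linear, the leader faces a *linear bilevel program* (see Kleinert, Labbé, Ljubić, and Schmidt [14] for a survey). If, in addition, the objectives are opposite and all constraints bind the follower, one obtains the *linear max-min problem* (Falk [8]).

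Linear bilevel programming is NP-hard (Jeroslow [12]; Ben-Ayed and Blair [4]). Hansen, Jaumard, and Savard [10, Thm. 3.1] proved that even the max-min problem is NP-hard in the strong sense. Later work has established membership in NP (Buchheim [6]) and examined the effect of restricting the size of either level (Sugishita and Carvalho [17]; Buchheim and Duer [7]).

This note gives a simpler proof of the theorem of [10]. The only outside result used in that proof is the NP-completeness of the stable set problem. The models and the earlier proofs are recalled in §2. The theorem and its consequences are proved in §3. An example follows in §4, and the reductions are compared in §5.

## 2. Formulation.

In the notation of [10], the linear bilevel program (LBP) is

$$\max_{x\ge 0}\ c^1x+d^1y(x)\quad\text{subject to}\quad A^1x+B^1y(x)\le b^1, \tag{1}$$

where

$$y(x)\in\arg\max_y\,\{c^2x+d^2y \,:\, A^2x+B^2y\le b^2,\ y\ge 0\}. \tag{2}$$

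The linear max-min problem (LMM) is the case with $(c^2,d^2)=-(c^1,d^1)$ and no first-level constraints $A^1x+B^1y(x)\le b^1$. Dropping superscripts, it reads

$$z^*=\max_x\min_y\,\{cx+dy \,:\, Ax+By\le b,\ x\ge0,\ y\ge0\}. \tag{3}$$

As in [10], the polyhedron in (3) is assumed nonempty and bounded, and the leader must choose an *admissible* $x$, i.e., one for which some $y$ is feasible. We write $z(x)$ for the inner minimum. The decision version asks whether $z^*\ge k$ for a given $k$. It is *strongly* NP-*hard* if it is NP-hard on a class of instances whose data are integers bounded in absolute value by a polynomial in the input length (Garey and Johnson [9]).

The short proofs of strong NP-hardness known to us are of three kinds.

(i) *Reduction from* KERNEL (Hansen, Jaumard, and Savard [10]). One family of constraints expresses that a vertex set is stable, and two more that it is absorbing. Integral and fractional decisions of the leader are then examined separately.

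(ii) *Enforcing integrality* (Audet, Hansen, Jaumard, and Savard [3]; Marcotte and Savard [15]). A 0–1 problem such as 3-SAT is relaxed to a system of linear inequalities. The follower is then made to compute $\min\{x_j,1-x_j\}$ for each $j$, so that the leader escapes a penalty only at 0–1 points.

(iii) *Convex maximization* (folklore; see Bodlaender, Gritzmann, Klee, and van Leeuwen [5] for related results on norms). The follower computes a convex function, such as the sum of $|x_i-x_j|$ over the edges of a graph. One shows that its maximum over the cube is reached at a 0–1 point, where it counts the edges of a cut.

Each of these contains a step that excludes fractional decisions or replaces them by integral ones. The proof below has no such step.

Some of its ingredients are familiar. The use of one leader's variable and one follower's variable per vertex comes from [10]. The fact that the strict local maxima of a function on a graph form a stable set underlies the random-order proof of the Caro–Wei bound (see Alon and Spencer [2]). The formula we obtain is a piecewise linear relative of two known expressions for the stability number:

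$$\max_{x\in\{0,1\}^n}\ \sum_j x_j\Big(x_j-\sum_{i\in N(j)}x_i\Big)\qquad\text{and}\qquad \max_{x\in[0,1]^n}\ \sum_j x_j\prod_{i\in N(j)}(1-x_i),$$

where $N(j)$ is the set of neighbors of vertex $j$. For the first, see Pardalos and Rodgers [16]. For the second, see Harant, Pruchnewski, and Voigt [11] and Abello, Butenko, Pardalos, and Resende [1]. Neither is used in the proof. To our knowledge, the piecewise linear formula has not been applied to LMM before.

## 3. Complexity.

Let $G$ be a simple graph on the vertices $1,\dots,n$. A set of vertices is *stable* if it contains no edge, and $\alpha(G)$ denotes the largest size of such a set. The problem STABLE SET asks, given $G$ and an integer $k$ with $1\le k\le n$, whether $\alpha(G)\ge k$. It is NP-complete (Karp [13]; see [9, Problem GT20]).

THEOREM 3.1. LMM *is strongly* NP-*hard. This holds even if the admissible set is the unit cube, all entries of $A,B,b,c,d$ belong to $\{-1,0,1\}$, and the follower's optimal reply is always unique.*

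*Proof.* Associate with $G$ the LMM

$$\max_x\min_y\ \sum_{j=1}^n y_j, \tag{4}$$

$$\text{s.t.}\quad y_j\ge x_j-\sum_{i\in N(j)}x_i\qquad\forall\, j, \tag{5}$$

$$0\le x_j\le1,\quad 0\le y_j\le 1\qquad\forall\, j. \tag{6}$$

We show that $z^*=\alpha(G)$. For any $x\in[0,1]^n$, the follower's unique optimal reply is

$$y_j(x)=\max\Big\{0,\ x_j-\sum_{i\in N(j)}x_i\Big\}\le x_j\le 1. \tag{7}$$

If $y_j(x)>0$, then $x_j>x_i$ for every neighbor $i$ of $j$. This cannot happen at both ends of an edge, so the set $S(x)=\{j : y_j(x)>0\}$ is stable and

$$z(x)\le |S(x)|\le\alpha(G). \tag{8}$$

Conversely, if $x$ is the incidence vector of a stable set $S$, then $y_j(x)=1$ for all $j\in S$. A largest $S$ therefore gives $z(x)=\alpha(G)$.

Thus $\alpha(G)\ge k$ if and only if $z^*\ge k$. The instance is built in polynomial time, its coefficients are $0$ or $\pm1$, and $k\le n$. □

COROLLARY 3.2. LBP *is strongly* NP-*hard, even without first-level constraints, and whichever way the follower breaks ties.*

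*Proof.* Problem (4)–(6) is an LBP with no first-level constraints and no ties. □

The reduction in [10] also shows that it is hard to decide whether $z^*=0$. This is recovered by adding one equation.

COROLLARY 3.3. *It is strongly* NP-*hard to distinguish instances of* LMM *with $z^*=0$ from instances with $z^*\le-1$.*

*Proof.* Add $\sum_j x_j=k$ to (5)–(6), and replace the objective by $\sum_j(y_j-x_j)$. Admissible decisions exist because $k\le n$, and the reply is still (7). By (7) and (8), every admissible $x$ has value at most $\min\{0,\alpha(G)-k\}$. Hence $z^*\le-1$ if $\alpha(G)<k$. Otherwise, the incidence vector of a stable set of size $k$ has value $0$, and $z^*=0$. □

Suppose an algorithm always returns an admissible $x$ with $z^*-z(x)\le\varepsilon|z^*|$, for some fixed $\varepsilon>0$. On the instances of Corollary 3.3, it returns a decision of value $0$ exactly when $z^*=0$. As $z(x)$ is computed from (7), no such algorithm runs in polynomial time unless P = NP. In particular, unless P = NP, neither LMM nor LBP has a fully polynomial approximation scheme, as was concluded for LBP in [10].

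Because (4)–(6) has value exactly $\alpha(G)$, approximation remains hard when the objective is nonnegative. Here we use one further result, due to Zuckerman [18] and stated there for cliques: for every $\varepsilon>0$, it is NP-hard to approximate $\alpha(G)$ within a factor $n^{1-\varepsilon}$.

COROLLARY 3.4. *Let $0<\varepsilon<1$. Unless* P = NP, *no polynomial algorithm finds, for every instance of the form* (4)–(6), *an admissible $x$ with $z(x)\ge z^*/n^{1-\varepsilon}$.*

*Proof.* From such an $x$, formula (7) yields the stable set $S(x)$ in polynomial time. By (8), its size is at least $\alpha(G)/n^{1-\varepsilon}$. □

## 4. An example.

Let $G$ be the cycle on five vertices, for which $\alpha(G)=2$. With indices taken modulo 5, the reply is

$$y_j(x)=\max\{0,\ x_j-x_{j-1}-x_{j+1}\}.$$

The point $x=(\frac12,\dots,\frac12)$ has value $\frac52$ in the usual linear relaxation of the stable set problem. Here it receives the reply $y=0$ and has value $0$.

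The point $x=(1,\frac14,\frac34,0,0)$ receives the reply $y=(\frac34,0,\frac12,0,0)$. The support of $x$ is not stable, but that of $y$, namely $\{1,3\}$, is. The incidence vector $(1,0,1,0,0)$ of this set attains the optimal value $2$.

## 5. Comparison of reductions.

Table 1 sets the reduction of §3 beside those described in §2. Graphs have $n$ vertices and $m$ edges, and formulas have $p$ variables and $q$ clauses. Bounds on single variables are not counted as constraints.

TABLE 1. *Four reductions to* LMM.

| Source problem | Follower's variables | Constraints | Treatment of fractional $x$ |
|---|---|---|---|
| (i) KERNEL | $n$ | $n+3m$, in three families | separate case in the proof |
| (ii) 3-SAT | $p$ | $q+2p$, in three families | penalty built into the instance |
| (iii) MAX CUT | $m$ | $2m$, in two families | convexity or rounding |
| STABLE SET (§3) | $n$ | $n$, in one family | no separate treatment |

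All four proofs are short. The gain in §3 is that the single family (5) both encodes the graph and makes integrality irrelevant. The upper bound then holds for all $x$ at once, and rests only on the fact that $x_i>x_j$ and $x_j>x_i$ cannot both be true.
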